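# Certifying optimality in concave programs without constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive necessary and sufficient multiplier conditions, free of constraint qualifications, for minimizing a concave function of $n$ variables under $m$ concave (reverse convex) constraints. If the feasible set is bounded, global optimality can always be proved with constant multipliers on at most $(m+n+2)^{n+1}$ simplices, whatever the functions are.

For polynomial programs of degree $d$ whose linear constraints define a polytope, we obtain a single identity with nonnegative polynomial multipliers of degree $d\,m^{O(n^3)}$, independently of the coefficients. For quadratic or sos-convex data the multipliers are sums of squares. The Zariski closure of the solution set is a finite union of affine spaces. If these are disjoint, Lasserre's hierarchy converges finitely; otherwise it may fail to do so.

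For analytic data we also characterize local minimizers. The resulting test takes polynomial time for rational points and rational polynomials of bounded degree.

## 1 Introduction

Concave constraints, i.e., constraints $C(x)\ge0$ with convex $C$, have a special place in the theory of optimality conditions. They yield the Kuhn-Tucker conditions without a constraint qualification (see Mangasarian [14]), and Neumaier & Schichl [17] showed that their multipliers can be omitted from the nontriviality requirement of the Karush-John conditions. Their motive was deterministic global optimization, where no qualification may be assumed.

These conditions are only necessary, however, and a global solver must prove that no better point exists. Branch and bound does this by subdivision, but the known estimates for the number of boxes depend on the conditioning of the problem; see Kannan & Barton [10], and Ahmadi et al. [1] for subdivision combined with sums of squares. For polynomial programs, Schichl & Neumaier [22] obtained necessary and sufficient global Karush-John conditions from the Positivstellensatz. These involve all products of constraints, and the factor in front of the objective may vanish. The best general degree bound known to us, due to Lombardi et al. [13], is a tower of five exponentials. Even local optimality is co-NP-hard to decide (Murty & Kabadi [16]).

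In this article we show that much more is true when the objective and all constraints are concave. Such programs include mixed binary linear programs, concave minimization over polytopes, and the problem of placing points in a polytope as far apart as possible. On a bounded feasible set, their global optimality conditions have a size that depends only on the numbers of variables and constraints (Theorem 3.1). For polynomial data on a polytope this gives a Positivstellensatz with nonnegative multipliers of singly exponential degree and without products of constraints (Theorems 5.1 and 5.2). The proof also uses an exact description of the local minimizers (Theorem 4.1). The additional nonlinear equations admitted in [17] are not covered.

## 2 Known results

We consider the program
$$\min f(x)\quad\text{s.t. } C(x)\ge0, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\to\mathbb R^m$. We write $X$ for its feasible set and $g$ for the gradient of $f$. We call (1) a **concave program** if $-f$ and all $C_i$ are convex.

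**2.1 Theorem. (Kuhn-Tucker conditions for concave constraints)**
*If $f$ and $C$ are continuously differentiable and $C$ is convex, every local minimizer $\hat x$ of (1) has a multiplier $\hat y\in\mathbb R^m$ with*
$$g(\hat x)=C'(\hat x)^T\hat y,\qquad \inf(\hat y,C(\hat x))=0. \tag{2}$$

The infimum is taken componentwise; for a proof see [14]. For a concave program, (2) implies that $\hat x$ *maximizes* $f$ on the convex set obtained by reversing the active constraints. Ueing [23] and Hillestad & Jacobsen [9] used this to solve concave programs by enumerating convex ones; see also Bunin [5]. Enumeration locates the solution, but it does not provide multipliers that prove the lower bound at all other points. For polynomials, such multipliers come from the Krivine-Stengle Positivstellensatz; cf. [15, 22].

**2.2 Theorem. (Global Karush-John conditions)**
*Let $f$ and $C$ be polynomial, let $\hat x\in X$, and put $\varphi=f-f(\hat x)$. Then $\hat x$ is a global minimizer iff $\kappa\varphi=\varphi^{2k}+\sigma$ for some $k\ge1$, where $\kappa$ and $\sigma$ are sums of terms, each a square times a product of constraints.*

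Strictly positive polynomials have a simpler representation, due to Putinar [19]; the following form can be found in Marshall [15].

**2.3 Theorem.** *Let $C$ be polynomial, and let its affine components alone define a nonempty bounded polyhedron. Then every polynomial that is positive on $X$ equals $\sigma+y^TC$, where $\sigma$ and the $y_i$ are sums of squares.*

Here $X$ may be empty. The semidefinite hierarchy of Lasserre [12] converges finitely if $\varphi$ itself has such a representation. This holds when linear independence, strict complementarity and second order sufficiency are satisfied at all global minimizers (Nie [18], building on Scheiderer [21] and Marshall [15]).

We use three facts about linear inequalities.

- (Farkas) An affine function that is nonnegative on a nonempty polyhedron is a nonnegative combination of $1$ and the defining inequalities.
- (Stiemke) If $Ap\ge0$ implies $Ap=0$, then $A^Ty=0$ for some $y>0$.
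- (Steinitz) A set that positively spans an $r$-dimensional space has a positively spanning subset with at most $2r$ elements.

Our remaining tool is the nerve theorem; see Hatcher [8, Corollary 4G.3]. The **nerve** of a finite family of sets $K_i$ is the simplicial complex of all nonempty index sets $I$ with $\bigcap_{i\in I}K_i\ne\emptyset$.

**2.4 Theorem.** *If the union of finitely many open convex sets is nonempty and convex, their nerve is contractible.*

## 3 A global form of the Kuhn-Tucker conditions

The Lagrangian of a concave program is concave. Hence a lower bound for it on a simplex can be checked at the vertices. We show that a bounded number of such checks always closes the duality gap.

**3.1 Theorem. (Global optimality conditions)**
*Let (1) be a concave program whose feasible set, possibly empty, lies in an $n$-simplex $T$. Let $\gamma\in\mathbb R$ and $M=m+n+2$. Then $f\ge\gamma$ on $X$ iff $T$ can be covered by at most $M^{n+1}$ $n$-simplices $\Delta$, each having a vector $y^\Delta\ge0$ with*
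$$f(v)-C(v)^Ty^\Delta\ge\gamma\quad\text{for all vertices } v \text{ of }\Delta. \tag{3}$$
*Each $y^\Delta$ can be chosen with at most one nonzero entry.*

With $\gamma=f(\hat x)$ this characterizes the global minimizers $\hat x$ among the feasible points. In contrast to Theorem 2.1, the condition is sufficient and needs no derivatives. The factor in front of $f$ is $1$, and no tolerance enters.

The use of homology to certify a covering is familiar from de Silva & Ghrist [7]. The number $\rho$ in the proof is an exact penalty parameter; for earlier exact penalty results with concave constraints see Le Thi et al. [24].

*Proof.* By concavity, (3) extends from the vertices to all of $\Delta$. This gives $f\ge\gamma$ on $X\cap\Delta$, so the condition is sufficient.

Conversely, let $f\ge\gamma$ on $X$, and put $C_0=\gamma-f$. Let $B=\{m+1,\dots,m+n+1\}$, let $v_i$ $(i\in B)$ be the vertices of $T$, and let $C_i$ $(i\in B)$ be the corresponding barycentric coordinates. We now have $M$ convex functions.

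We take the centroid of $T$ as the origin. Since $T\subseteq -nT$, the simplex $T'=-(n+1)T$ contains $T$ in its interior. The proper faces of $T'$ have the barycenters
$$p_I=-\frac{n+1}{|I|}\sum_{i\in I}v_i,\qquad \emptyset\ne I\subsetneq B, \tag{4}$$
and for $i\in I$ we have
$$C_i(p_I)=1+\frac1{n+1}-\frac{n+1}{|I|}\le\frac1{n+1}-\frac1n<0 .$$

Let $U$ be an open ball containing $T'$. For every $\varepsilon>0$, the open convex sets
$$\{x\in U\mid C_0(x)<\varepsilon\},\qquad \{x\in U\mid C_i(x)<0\}\quad(i\ne0)$$
cover $U$. Their nerve can only shrink as $\varepsilon$ decreases, so it equals a fixed complex $\mathcal N$ for all small $\varepsilon$. This complex contains all nonempty proper subsets of $B$, and it is contractible by Theorem 2.4.

We extend (4) by choosing a point $p_I$ for every other $I\in\mathcal N$, such that
$$\begin{aligned}C_i(p_I)&<0\quad(i\in I)&&\text{if }0\notin I,\\ C_i(p_I)&\le0\quad(i\in I)&&\text{if }0\in I.\end{aligned} \tag{5}$$
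The first choice is possible by the definition of $\mathcal N$. For the second we take a limit point, as $\varepsilon\to0$, of points in the corresponding intersections. By (5), a sufficiently large $\rho>0$ satisfies
$$C_0(p_I)+\rho\,C_i(p_I)\le0\quad\text{for all } I\in\mathcal N,\ i\in I\setminus\{0\}. \tag{6}$$

We use homology modulo 2. The boundary $\partial B$ of the abstract simplex $B$ is a reduced $(n-1)$-cycle of $\mathcal N$. Hence $\partial B=\partial c$ for an $n$-chain $c$ of $\mathcal N$.

Let $\Phi$ be the map from $\mathcal N$ to $\mathbb R^n$ that sends the barycenter of $I$ to $p_I$ and is affine on each simplex of the barycentric subdivision. By (4), it maps $\partial B$ homeomorphically onto $\partial T'$. For $x\in T$, the sphere $\partial T'$ is not a boundary in $\mathbb R^n\setminus\{x\}$, so the image of the support of $c$ contains $x$. Thus $T$ is covered by the sets
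$$\Delta=\operatorname{conv}\{p_{I_1},\dots,p_{I_{n+1}}\},\qquad I_1\subset\dots\subset I_{n+1},\quad |I_j|=j,$$
where $I_{n+1}$ runs through the simplices of $c$. There are at most $M^{n+1}$ of these.

Write $I_1=\{i\}$, so that $i$ belongs to every $I_j$. If $i\in B$, then $C_i\le0$ on $\Delta$ by (5), and $\Delta$ misses the interior of $T$. We discard these sets, and also those of dimension less than $n$. The remaining ones are closed and cover a dense subset of $T$, hence all of $T$.

If $i=0$, then (5) gives (3) with $y^\Delta=0$. If $1\le i\le m$, then (6) gives (3) with $y^\Delta=\rho e_i$. $\square$

For a polytope with vertices $w_j$, the standard linear relaxation of a concave program is
$$\min\sum_j\mu_jf(w_j)\quad\text{s.t. }\sum_j\mu_jC(w_j)\ge0,\quad\sum_j\mu_j=1,\quad\mu\ge0. \tag{7}$$

**3.2 Corollary.** *Under the assumptions of Theorem 3.1, let $f\ge\gamma$ on $X$. Then $T$ can be divided, by repeatedly splitting a piece with a hyperplane, into at most $M^{n(n+2)}$ polytopes, each contained in one of the simplices $\Delta$. On each of them, (7) is infeasible or has value at least $\gamma$.*

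*Proof.* The simplices have $H\le(n+1)M^{n+1}$ facet hyperplanes. We split a piece whenever one of these meets its interior. The final pieces are cells of the hyperplane arrangement, intersected with $T$, so their number is at most
$$\sum_{j\le n}\binom Hj\le(H+1)^n\le M^{n(n+2)}.$$
A piece lies in any $\Delta$ that contains one of its interior points. Then (3) holds at the vertices $w_j$ of the piece, and averaging with the weights $\mu_j$ gives the last assertion. $\square$

Thus some branch and bound tree, of a size independent of the functions, proves the exact optimal value. Nothing is claimed here about a prescribed rule such as midpoint bisection.

The construction is suited to rigorous computation. The points $p_I$ with $|I|\le n+1$ are found by convex programming, and $c$ by linear algebra modulo 2. If $\gamma$ is below the optimal value, we may take $\varepsilon=0$ in the proof and make all inequalities (5) strict. To verify the bound, it then suffices to check $\partial c=\partial B$ and to evaluate the functions at the points $p_I$ with directed rounding.

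An exponent proportional to $n$ is unavoidable. For even $n$, minimize $-\|x\|_2^2$ on a product of $n/2$ regular $q$-gons centered at the origin. Then $m=qn/2$, and all $q^{n/2}$ vertices are optimal. The Lagrangian is strictly concave, so for the optimal $\gamma$, a simplex satisfying (3) can contain a minimizer only as a vertex. Hence at least $(2m/n)^{n/2}/(n+1)$ simplices are needed.

## 4 A characterization of local minimizers

Following Rockafellar [20], a convex function $h$ on $\mathbb R^n$ is called **faithfully convex** if it is affine on a segment only when it is affine on the whole line through it. Analytic convex functions and strictly convex functions have this property.

For differentiable $h$, let $V(h)$ be the subspace of all $p$ for which $h'(x)p$ does not depend on $x$. A convex function that is affine on a line is affine, with the same slope, on all parallel lines. Hence a faithfully convex $h$ satisfies
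$$h(x+p)\ge h(x)+h'(x)p,\quad\text{with equality iff } p\in V(h). \tag{8}$$

**4.1 Theorem. (Local optimality conditions)**
*Let $-f$ and all $C_i$ be continuously differentiable and faithfully convex. A feasible point $\hat x$ is a local minimizer of (1) iff there is a vector $\hat y$ satisfying (2) such that the Lagrangian $f-\hat y^TC$ is constant on*
$$L=\{x\mid C_i'(\hat x)(x-\hat x)=0\text{ whenever }\hat y_i>0\}.$$
*In this case $f$ is constant on $L$, and for some $\alpha>0$,*
$$f(x)\ge f(\hat x)+\alpha\operatorname{dist}(x,L) \tag{9}$$
*for all feasible $x$ sufficiently close to $L$. Moreover, $\hat y$ can be chosen such that $X$ contains a nonempty relatively open subset of $L$.*

For strict minimizers, linearization alone decides optimality; this is used in [5], and for sphere packings it goes back to Connelly [6]. The general case needs a repeated reduction of the active set. It resembles the reduction known for convex programs (Ben-Israel et al. [3], Borwein & Wolkowicz [4]).

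*Proof.* Put $C_0=f(\hat x)-f$, $a_i=C_i'(\hat x)$, $V_i=V(C_i)$, and $J_0=\{i\ge0\mid C_i(\hat x)=0\}$. For $I\subseteq J_0$ let
$$W_I=\{p\mid a_ip=0\text{ for all }i\in I\}.$$
We call $I$ **locked** if
$$\sum_{i\in I}y_ia_i=0\ \text{ for some } y_I>0,\qquad W_I\subseteq V_i\ \text{ for all } i\in I.$$
The empty set counts as locked.

If $\sum_{i\in I} y_ia_i=0$ with $y_I>0$, then (8) shows that $\sum_{i\in I} y_iC_i$ vanishes on $\hat x+W_I$ iff $I$ is locked. Scaling to $y_0=1$, we see that the stated condition says precisely that some locked set $I$ contains $0$. In this case $L=\hat x+W_I$.

Let $I$ be such a set. The $C_i$ with $i\in I$ are invariant under translations by $W_I$ and vanish on $L$. Their gradients positively span $W_I^\perp$. Hence there is an $\alpha>0$ with $\min_{i\in I}a_iu\le-2\alpha\|u\|$ for all $u\in W_I^\perp$. For $x\in L+u$ with small $u\in W_I^\perp$, it follows that
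$$\min_{i\in I}C_i(x)=\min_{i\in I}C_i(\hat x+u)\le-\alpha\|u\|.$$
If $x$ is feasible and $u\ne0$, only $i=0$ can attain this minimum. This proves (9), and hence sufficiency.

For necessity we construct a decreasing sequence of sets $J\subseteq J_0$ with the following property:

(P) There are points $x$ arbitrarily close to $\hat x$ such that $x-\hat x\in V_i\cap\ker a_i$ for $i\in J$, and $C_i(x)>0$ for all other $i\in\{0,\dots,m\}$.

The set $J_0$ has this property, with $x=\hat x$. Given $J$, let $E$ consist of the $i\in J$ for which $a_i$ vanishes on the cone $\{p\mid a_jp\ge0\text{ for all }j\in J\}$, and put
$$J^+=\{i\in E\mid W_E\subseteq V_i\}. \tag{10}$$

The vectors $p\in W_E$ with $a_ip>0$ for all $i\in J\setminus E$ form a nonempty cone that is open in $W_E$. It is not covered by finitely many proper subspaces of $W_E$. So it contains arbitrarily short vectors $p$ with $p\notin V_i$ for all $i\in E\setminus J^+$.

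For $x$ as in (P) and $i\in J$, we have $C_i(x+p)=C_i(\hat x+p)$. By (8), this is positive for $i\in J\setminus J^+$. The values $C_i$ with $i\notin J$ stay positive if $p$ is short enough, and $p\in V_i\cap\ker a_i$ for $i\in J^+$. Thus the points $x+p$ show that $J^+$ has property (P).

After at most $m+2$ steps we reach a set with $J^+=J$. Then $E=J$, so $J$ is locked by Stiemke's theorem and (10). If $0\notin J$, then (P) gives feasible points near $\hat x$ with $f(x)<f(\hat x)$. At a local minimizer we therefore have $0\in J$, which proves necessity. For $I=J$, every point in (P) lies in $L$ and has a feasible neighborhood in $L$. $\square$

**4.2 Corollary.** *For concave programs given by rational polynomials of bounded degree, local optimality of a rational feasible point can be decided in polynomial time.*

Indeed, each $V_i$ is found from a linear system by comparing coefficients, and $E$ is found by linear programming. We iterate (10) and check whether $0$ survives. Convexity of the data is assumed here, not tested.

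Small departures from the hypotheses make the problem co-NP-hard.

- *One convex term in the objective.* Let $A$ be the Laplacian of a graph. The origin is a local minimizer of $4Kt^2-x^TAx$ subject to $-t\le x_j\le t$ iff no cut has more than $K$ edges.
- *Convex constraints that are not faithfully convex.* For each clause of a Boolean formula in conjunctive normal form, impose $t+\sum\max(\pm x_j,0)^2\ge0$, summing over its literals. The origin is a local minimizer of $t$ iff the formula is unsatisfiable.

We also obtain the structure of the solution set. A related covering by affine spaces, for complements of unions of convex sets, is studied by Keller & Perles [11].

**4.3 Corollary.** *Let a polynomial concave program attain its minimum $f^*$, and put $C_0=f^*-f$. The Zariski closure of the solution set is a union of $k\le(m+2)^{2n}$ affine spaces $L_1,\dots,L_k$, none containing another.*

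*Let $L$ be one of them, and let $u$ be orthonormal affine coordinates normal to $L$, so that $L=\{u=0\}$. Then there is a set $I\ni0$ such that the $C_i$ with $i\in I$ are polynomials in $u$ alone, have no constant term, and have linear parts that positively span all linear forms in $u$.*

*Proof.* At each global minimizer $\hat x$, take the final locked set $I$ of the preceding proof and $L=\hat x+W_I$. These have the stated properties, and the solution set contains a nonempty relatively open subset of $L$.

By Steinitz' theorem, the $a_i$ positively span $W_I^\perp$ already for $i$ in a subset $I'\subseteq I$ with $|I'|\le2n$. Since $C_i(x)\ge a_i(x-\hat x)$, we get
$$L=\{x\mid C_i(x)\le0\text{ for all }i\in I'\}.$$
So $L$ is determined by $I'$, for which there are at most $(m+2)^{2n}$ choices. We keep the spaces that are maximal under inclusion. $\square$

We call $L_1,\dots,L_k$ the **optimal flats**.

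## 5 Polynomial multipliers

In this section, (1) is a concave program with polynomial data of degree at most $d$, where $d\ge2$. We assume that the affine components of $C$ alone define a nonempty bounded polyhedron $P$.

For a convex polynomial $h$, the polynomial
$$D_h(v,x)=h(v)-h(x)-h'(x)(v-x)$$
is nonnegative. One calls $h$ **sos-convex** if $D_h$ is a sum of squares. This holds iff $p^Th''(x)p$ is a sum of squares in $(x,p)$ (Ahmadi & Parrilo [2]), and in particular for convex quadratics.

Let $\mathcal S$ be the set of sums of squares if $-f$ and all $C_i$ are sos-convex, and the set of polynomials nonnegative on $\mathbb R^n$ otherwise. For a vector $G$ of polynomials we write
$$Q_D(G)=\{\sigma+y^TG\mid \sigma,y_i\in\mathcal S\text{ of degree at most }D\}.$$

**5.1 Theorem. (Transposition theorem for concave constraints)**
*Exactly one of the following holds:*

*(i) $C(x)\ge0$ for some $x\in\mathbb R^n$;*

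*(ii) $-1\in Q_D(C)$ for $D=(d+2)(m+n+2)^{n(n+2)}$.*

The proof eliminates case distinctions algebraically, a technique central to [13]. The degree stays small because Corollary 3.2 needs few cases, all of them linear.

*Proof.* Clearly (i) excludes (ii). Suppose that (i) fails. We apply Corollary 3.2 with $f=0$, $\gamma=1$ and a simplex $T\supseteq P$. Since $y^\Delta$ has at most one nonzero entry, (3) shows that for each $\Delta$ some $C_i$ is negative at all its vertices.

The splittings form a binary tree. For a node, let $G$ consist of $C$ and the affine cuts leading to that node. We claim that a node with $t$ leaves satisfies
$$-1\in Q_{(d+2)t-2}(G). \tag{11}$$
For the root this gives (ii).

Consider a leaf contained in $\Delta$. Let $w_j$ be the vertices of $\Delta$ and $\mu_j(x)$ its barycentric coordinates. Choose $i$ and $\eta>0$ with $C_i(w_j)\le-\eta$ for all $j$. From $\sum\mu_j(x)=1$ and $\sum\mu_j(x)(w_j-x)=0$ we obtain
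$$C_i(x)+\sum_j\mu_j(x)\big(D_{C_i}(w_j,x)-C_i(w_j)-\eta\big)=-\eta .$$
The factors in parentheses belong to $\mathcal S$ and have degree at most $d$. By Farkas' lemma, each $\mu_j$ is a nonnegative combination of $1$, the cuts, and the facet inequalities of $T$. The latter are nonnegative combinations of $1$ and the affine components of $C$. This proves (11) for $t=1$.

Now let a node be split by an affine function $\ell$. By induction,
$$-1=q_1+s_1\ell,\qquad -1=q_2-s_2\ell,$$
where $q_j\in Q_{D_j}(G)$, $s_j\in\mathcal S$ has degree at most $D_j$, and $D_j$ is the bound in (11) for the $j$th child. Eliminating $\ell$ gives
$$-s_1=s_2+s_2q_1+s_1q_2\in Q_{D_1+D_2}(G).$$
Therefore
$$-1=q_1+\tfrac14(1+\ell)^2s_1+\tfrac14(1-\ell)^2(-s_1)\in Q_{D_1+D_2+2}(G),$$
which is (11). $\square$

Adding the constraint $\gamma-f\ge0$, we can certify every bound $\gamma<f^*$ with one and the same degree. To reach $f^*$ itself we use the optimal flats.

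**5.2 Theorem. (Global optimality conditions with polynomial multipliers)**
*Let $\hat x$ be feasible, let $\varphi=f-f(\hat x)$, and let $k\le(m+2)^{2n}$ be the number of optimal flats. Then $\hat x$ is a global minimizer iff*
$$\kappa\varphi=\varphi^{2k}+\sigma+y^TC \tag{12}$$
*for some $\kappa,\sigma,y_i\in\mathcal S$ of degree at most*
$$10\,d\,(m+n+k+3)^{n(n+2)}. \tag{13}$$
*The factor $\kappa$ can be chosen positive at every point of $\mathbb R^n$ that lies on at most one optimal flat.*

In contrast to Theorem 2.2, there is only one multiplier per constraint, and the degree is singly exponential. Evaluating and differentiating (12) at $\hat x$ gives
$$\kappa(\hat x)g(\hat x)=C'(\hat x)^Ty(\hat x),\qquad \inf(y(\hat x),C(\hat x))=0.$$
So (12) extends the Kuhn-Tucker conditions wherever $\kappa(\hat x)>0$.

*Proof.* At a feasible point with $\varphi<0$, the left side of (12) is nonpositive and the right side is positive. So (12) is sufficient.

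Let $\hat x$ be a global minimizer. If $\varphi=0$, we take $\kappa=1$, $\sigma=0$, $y=0$. Otherwise all optimal flats are proper subspaces. Put $C_0=-\varphi$ and $Q'_D=Q_D(C_0,C)$.

We first work at a single flat $L$, with $I$ and $u$ as in Corollary 4.3, and put $\delta=\|u\|_2^2$. We need the following estimate.

(E) If a polynomial $R(u)$ of degree at most $e$ has no terms of degree below 2, then $\delta W-R$ is a sum of squares for some $W=K_0+K(\delta+\dots+\delta^{e-2})$ with $K_0,K>0$. If $R$ has no quadratic terms either, we may take $K_0=1$.

To see this, write each term of $R$ as $c\,u_ju^\beta$ with $1\le|\beta|\le e-1$. For any $\theta>0$, the polynomial
$$\theta u_j^2+\frac{c^2}{4\theta}u^{2\beta}-c\,u_ju^\beta$$
is a square, while $\delta-u_j^2$ and $\delta^{|\beta|}-u^{2\beta}$ are sums of squares. Summation over the terms gives the first assertion. If all $|\beta|\ge2$, a small $\theta$ gives the second.

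By Corollary 4.3, there are nonnegative combinations $h_j^\pm$ of the $C_i$ $(i\in I)$ with linear parts $\pm u_j$. The polynomial
$$\sum_j\big((1-tu_j)^2h_j^++(1+tu_j)^2h_j^-\big)$$
has no constant or linear terms. Its quadratic part is $-4t\delta$ plus a form independent of $t$. For large $t$, adding a positive semidefinite quadratic form turns it into $-2\delta+R$, where $R$ has only terms of degrees $3,\dots,d+2$. Now (E) gives
$$\delta N\in Q'_{2d+2},\qquad\text{where } N=K(\delta+\dots+\delta^d)-1. \tag{14}$$

Next let $h$ be a nonnegative combination of the $C_i$ $(i\in I)$ with the same linear part as $\varphi$. Applying (E) to $h-\varphi$ and to $\varphi^2$ gives
$$\varphi=h+s-\delta W,\qquad \delta\widetilde W=\varphi^2+\tilde s. \tag{15}$$
Here $s,W$ are sums of squares of degree at most $2d$, and $\tilde s,\widetilde W$ are sums of squares of degree at most $4d$. Note that all multipliers in (14) and (15) are sums of squares of polynomials in $u$.

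We now combine the flats, marking the objects belonging to $L_b$ by a subscript $b$. Each $N_b$ is sos-convex, since the Hessian form of $\delta^l$ with respect to $u$ is
$$2l\,\delta^{l-1}\|p\|_2^2+4l(l-1)\,\delta^{l-2}(u^Tp)^2 .$$
The system $C\ge0$, $C_0\ge0$, $N_1\ge0,\dots,N_k\ge0$ is infeasible, because every global minimizer lies on some $L_b$, where $N_b=-1$. Put
$$\Lambda=(m+n+k+3)^{n(n+2)},\qquad D_0=(2d+2)\Lambda .$$
Theorem 5.1, applied with degree $2d$ and the same set $\mathcal S$, gives
$$-1=q+\sum_b z_bN_b, \tag{16}$$
with $q\in Q'_{D_0}$ and $z_b\in\mathcal S$ of degree at most $D_0$.

Let $\pi=\prod_b\delta_b$ and $\pi_b=\prod_{a\ne b}\delta_a$. Multiplying (16) by $\pi$ and using (14), we find
$$-\pi=\pi q+\sum_bz_b\pi_b\,\delta_bN_b\in Q'_{D_1},\qquad D_1=D_0+2k+2d. \tag{17}$$
By (15),
$$\pi_b\varphi=\pi_b(h_b+s_b)+W_b\cdot(-\pi),$$
$$-\varphi^{2k}=\Big(\prod_b(\varphi^2+\tilde s_b)-\varphi^{2k}\Big)+\prod_b\widetilde W_b\cdot(-\pi).$$
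The expression in large parentheses is a sum of squares. So by (17), both right sides lie in $Q'_D$, where
$$D=D_1+4dk\le3d\Lambda+7dk\le10d\Lambda .$$
Summation yields
$$\Big(\sum_b\pi_b\Big)\varphi-\varphi^{2k}=\sigma+y^TC-y_0\varphi$$
with $\sigma,y_0,\dots,y_m\in\mathcal S$ of degree at most $D$. This is (12) with $\kappa=y_0+\sum_b\pi_b$. At a point lying on at most one flat, some $\pi_b$ is positive. $\square$

If the flats do not meet, the factor $\kappa$ can be removed, at the price of the degree bound. Sos-convexity is not needed for this.

**5.3 Theorem. (Finite convergence)**
*If the optimal flats are pairwise disjoint, then $f-f^*=\sigma+y^TC$ with sums of squares $\sigma,y_i$. Hence Lasserre's hierarchy converges finitely.*

*Proof.* We keep the previous notation and may assume $\varphi\ne0$. Let $Q$ be the set of all $\sigma+y^TC$ with sums of squares of any degree, and put $\widetilde Q=Q+\varphi^2\,\mathbb R[x]$. Let $\mathfrak p_b$ be the ideal generated by the coordinates $u$ normal to $L_b$.

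Theorem 2.3 gives (16) with sums of squares as multipliers. Then (17) says that $z\varphi-\pi\in Q$ for some sum of squares $z$. Hence
$$z^2\varphi^2-\pi^2=(z\varphi-\pi)^2+2\pi(z\varphi-\pi)\in Q,$$
so $-\pi^2\in\widetilde Q$. Expanding $\pi^2=\prod_b\delta_b^2$ writes it as a sum of squares $w^2$, where the $w$ generate the ideal $\prod_b\mathfrak p_b^2$. Thus each $-w^2$ lies in $\widetilde Q$. For two such generators $w,w'$ and any polynomial $p$,
$$2pww'=(pw+w')^2-p^2w^2-w'^2\in\widetilde Q .$$
Therefore $\prod_b\mathfrak p_b^4\subseteq\widetilde Q$.

Fix a flat $L_b$. Modulo $\mathfrak p_b^4$, every polynomial in $u$ with positive constant term is the square of a unit. Applied to $-N_b$, this lets us replace $\delta_bN_b$ by $-\delta_b$ in (14), modulo $\mathfrak p_b^4$. Inserting the result into the first identity (15) gives
$$(1+z')\varphi\in Q+\mathfrak p_b^4$$
for a sum of squares $z'$ in $u$. Since $1+z'$ is also the square of a unit, $\varphi\equiv q_b$ modulo $\mathfrak p_b^4$ for some $q_b\in Q$.

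Disjoint flats have comaximal ideals. By the Chinese remainder theorem there are polynomials $e_b$ congruent to $1$ modulo $\mathfrak p_b^4$ and to $0$ modulo $\mathfrak p_a^4$ for $a\ne b$. Then
$$\varphi-\sum_be_b^2q_b\in\bigcap_b\mathfrak p_b^4=\prod_b\mathfrak p_b^4\subseteq\widetilde Q .$$
So $\varphi+\tau\varphi^2\in Q$ for some polynomial $\tau$. As $1+\tau^2-\tau$ is a sum of squares, we may replace $\tau$ by $1+\tau^2$ and assume $\tau>0$.

The last step is a known lemma from the local-global theory of [21, 15]; we include a proof. Choose $Z>0$ with $0\le\tau\varphi\le Z$ on $X$, and an integer $l>Z/2$. Define the polynomial $\psi$ by
$$1-(1-t/Z)^{2l}(1+t)=t\,\psi(t).$$
It is positive on $[0,Z]$, since $\psi(0)=2l/Z-1$ and $(1-t/Z)^{2l}\le e^{-t}<1/(1+t)$ for $0<t\le Z$. Thus $\tau\psi(\tau\varphi)\in Q$ by Theorem 2.3, and
$$\varphi=(1-\tau\varphi/Z)^{2l}(\varphi+\tau\varphi^2)+\varphi^2\,\tau\psi(\tau\varphi)\in Q.\qquad\square$$

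**5.4 Corollary.** *If $X\ne\emptyset$, the conclusion of Theorem 5.3 holds in each of the following cases:*

*(i) there are only finitely many global minimizers;*

*(ii) all constraints are affine, except for constraints $x_j^2-x_j\ge0$ on variables restricted to $[0,1]$.*

*Proof.* In case (i) the flats are points.

In case (ii) the binary variables are constant on each flat, since a relatively open part of it is feasible. Suppose that $L_a\ne L_b$ intersect. Then their binary variables agree, so feasible points $x\in L_a$ and $x'\in L_b\setminus L_a$ are joined by a feasible segment. The objective is invariant under translations along both flats, hence constant on this segment. This contradicts (9) near $x$. $\square$

Case (i) can also be deduced from (9) and Marshall's boundary Hessian theorem [15].

Two examples show that the restrictions in Theorems 5.2 and 5.3 are needed. First, $\kappa$ may have to vanish where flats cross. Consider
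$$\begin{aligned}\min\ &x_3\\ \text{s.t. }&x_3\ge x_1(1-x_1),\quad x_3\ge x_2(1-x_2),\\ &x_1\ge0,\quad x_2\ge0,\quad x_1+x_2\le2,\quad -1\le x_3\le1 .\end{aligned}$$
One of $x_1,x_2$ lies in $[0,1]$, so the optimal value is $0$. It is attained at the origin and on the segments $[1,2]$ of the first two coordinate axes.

In (12), every term on the right must vanish on both segments. Each constraint is strict in the interior of at least one of them. So $\sigma$ and each $y_i$ vanish on a whole axis. Being nonnegative, they vanish at the origin together with their gradients. Differentiation with respect to $x_3$ gives $\kappa(0)=0$. The same argument excludes the representation in Theorem 5.3.

Second, with $\kappa=1$ there is no degree bound independent of the coefficients. Minimize $x$ subject to $0\le x\le1$ and $x^2\ge\varepsilon^2$, for small $\varepsilon>0$. After the substitution $x=\varepsilon t$, a representation as in Theorem 5.3 reads
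$$t-1=\sigma+y_1t+y_2(1-\varepsilon t)+y_3(t^2-1)$$
with nonnegative multipliers. These are bounded on $[2,3]$ as $\varepsilon\to0$. If their degrees were bounded too, a subsequence would converge to such an identity with $\varepsilon=0$. Growth as $t\to\infty$ then forces $y_3=0$, and $t=0$ gives a contradiction. Thus a nonconstant factor $\kappa$ is necessary for a uniform bound such as (13), even in one variable and with a unique solution.
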